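# A short proof of a dominance theorem for an elliptical scale matrix in high and low dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haddouche, Fourdrinier and Mezoued gave two differential inequalities under which $a(S+SS^+G)$ improves on the best multiple $aS$ of the sample covariance matrix under quadratic loss. Their setting is that of elliptical densities whose generator $f$ satisfies $cf(t)\le \frac12\int_t^\infty f\le bf(t)$. We prove their theorem by the product rule and integration by parts, for symmetric corrections $SS^+G$ and with weak differentiability understood with respect to the residual matrix. No derivative of the Moore–Penrose inverse $S^+$, or of an eigenvalue or eigenvector, is computed, and no moment condition is needed. We also correct the published value of the best constant $a$. The theorem holds with the corrected value for all $c$ and $b$, and with the published value when $b\ge1$. With the published value, there is a counterexample for every $b<1$.

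*AMS subject classifications:* 62H12, 62C99.

*Keywords:* Elliptically symmetric distributions; Quadratic loss; Singular sample covariance matrix; Stein–Haff identity.

## 1. Introduction

Consider an $n\times p$ observation
$$Y=\mu+\varepsilon, \tag{1}$$
where the columns of $\mu$ lie in a known subspace of dimension $q<n$, and $\varepsilon$ has density $|\Sigma|^{-n/2}f\{\operatorname{tr}(\varepsilon\Sigma^{-1}\varepsilon^\top)\}$. The positive definite matrix $\Sigma$ is to be estimated under the loss
$$L(\Sigma,\hat\Sigma)=\operatorname{tr}\big[(\hat\Sigma\Sigma^{-1}-I_p)^2\big]. \tag{2}$$
Put $m=n-q$. A rotation splits $Y$ into a $q\times p$ matrix $Z$, which carries the mean, and an $m\times p$ residual matrix $U$. With $S=U^\top U$, we compare the estimators
$$\hat\Sigma_a=aS\qquad\text{and}\qquad \hat\Sigma_{a,G}=a\big(S+SS^+G(Z,S)\big),\qquad a>0 .$$

For invertible $S$ ($p\le m$), such comparisons rest on the identity of Stein [13] and Haff [7]. Haff [8] applied it to the loss (2), and Kubokawa and Srivastava [10] extended it to elliptical laws. For singular $S$ ($p>m$), Gaussian identities are due to Kubokawa and Srivastava [11] and Konno [9]. Chételat and Wells [2, Lemma 3] derived one from the divergence form of Stein's lemma [12] in the variable $U$, and Fourdrinier, Mezoued and Wells [5] gave an elliptical version.

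Haddouche, Fourdrinier and Mezoued [6, Theorem 2.1] obtained a dominance theorem covering both cases. Their proof starts from the identity of [5]. It uses the derivative of $S^+$ (their Proposition A.2 and Lemma A.4), the derivatives of the eigenvalues and eigenvectors of $S$ (Lemmas A.5 and A.6), and a study of the finiteness of the risks (Proposition 2.1). The later paper [3] reuses these tools for another loss. We know of no other proof of the theorem.

Our aim is a proof that needs none of these results. We keep the plan of integrating by parts twice, as in [6, 8, 9], and we work in the variable $U$, as in [2, 5]. There are two simplifications. First, each matrix to be differentiated has the form $SN$. When we differentiate this product, the derivatives of $N$ are exactly those produced by the integration by parts, so they never have to be evaluated. Second, we compare the two losses on bounded ellipsoids, which removes all questions of integrability at infinity.

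Section 2 states the theorem and the two lemmas behind it. The printed statement in [6] needs two amendments, concerning the value of the optimal constant and the meaning of weak differentiability, and Section 3 shows that it is false without them. Section 4 concludes. The whole proof is in the Appendix.

## 2. Improved estimators

### 2.1. The canonical form

Write $\Lambda=\Sigma^{-1}$. Under (1), the pair $(Z,U)$ has density $|\Sigma|^{-n/2}f(Q)$, where
$$Q=\operatorname{tr}\{(z-\theta)\Lambda(z-\theta)^\top\}+\operatorname{tr}(\Lambda u^\top u)$$
and $\theta$ is an unknown $q\times p$ matrix. For a function $\varphi$ on $[0,\infty)$, let
$$\varphi^*(t)=\frac12\int_t^\infty\varphi(v)\,dv .$$
Set $F^*=f^*$ and $F^{**}=(F^*)^*$. Let $K^*$ and $K^{**}$ be the integrals over $(z,u)$ of $|\Sigma|^{-n/2}F^*(Q)$ and $|\Sigma|^{-n/2}F^{**}(Q)$.

As in [6], we assume that, for positive constants $c$ and $b$,
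$$c\le F^*(t)/f(t)\le b\qquad(t\ge0). \tag{3}$$
This class comes from Berger [1] and Fourdrinier, Mezoued and Strawderman [4]. By (3), $f$ is bounded by $F^*(0)/c<\infty$. Integrating (3) gives $cF^*\le F^{**}\le bF^*$ and
$$c\le K^*\le b,\qquad cK^*\le K^{**}\le bK^*. \tag{4}$$

### 2.2. The main result

Let $P=SS^+$ be the orthogonal projection onto the column space of $S$. Its rank is $r=\min(p,m)$ almost surely. Haff's operator $\mathcal D$ has entries $d_{jk}=\frac12(1+\delta_{jk})\,\partial/\partial S_{jk}$ and acts by $(\mathcal DM)_{jl}=\sum_k d_{jk}M_{kl}$.

If $x$ lies in the column space of $S$, then $2\sum_jx_jd_{jk}$ is the derivative in the direction $xe_k^\top+e_kx^\top$. This is the velocity of $U^\top U$ when $U$ moves in the direction $US^+xe_k^\top$, so it is tangent to the manifold of positive semidefinite matrices of rank $r$. Only such derivatives occur below. All formulas therefore make sense when $S$ is singular.

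Assume, as in [6], that $H=PG(Z,S)$ is symmetric, and define
$$\mathcal A(M)=\operatorname{tr}\big[\,2P\,\mathcal D(M^\top)+(m-r-1)S^+M\,\big],$$
$$T=4(S+H)\,\mathcal DH+2mH+(m-p-1)HS^+H. \tag{5}$$
In the notation of [6], $T$ is $SS^+T^*$, and $\mathcal D(M^\top)$ is written $\mathcal D_s\{M\}^\top$ (see their (23) and (A.40)). Weak differentiability is understood as follows.

**(W)** For each $\Sigma$ and almost every $z$, the three fields
$$US^+H,\qquad US^+(2S+H)\Lambda H,\qquad US^+T$$
are weakly differentiable functions of $U$, that is, their entries belong to $W^{1,1}_{\rm loc}(\mathbb R^{m\times p})$.

These are the same three fields that the proof in [6] integrates by parts over $\mathbb R^{m\times p}$, through its formula (A.42).

The risk of $aS$ is smallest at $a=a_*$ (see Appendix A.2), whereas the value printed in [6, (19)] is $a_0$, where
$$a_*=\frac{K^*}{K^{**}(p+m+1)},\qquad a_0=\frac1{K^{**}(p+m+1)}. \tag{6}$$
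The two agree when $K^*=1$. The discrepancy comes from the display following Corollary 2.1 of [6], in which the factor $K^{**}$ should be $K^{**}/K^*$.

As in [6], "improves on" means that the risk is no larger at any $(\theta,\Sigma)$. Inequalities between functions of $(Z,S)$ are required almost everywhere.

**Theorem 2.1.** *Assume (3), and let $H=SS^+G$ be symmetric and satisfy (W). Suppose that*
$$\mathcal A(H)\ge0 . \tag{7}$$
*Then $\hat\Sigma_{a,G}$ improves on $\hat\Sigma_a$ for every $a>0$ such that*
$$ab\,\mathcal A(T)\le2\,\mathcal A(H). \tag{8}$$
*In particular, if*
$$\mathcal A(T)-2(p+m+1)\frac{c^2}{b^2}\,\mathcal A(H)\le0, \tag{9}$$
*then $\hat\Sigma_{a_*,G}$ improves on the optimal estimator $\hat\Sigma_{a_*}$. If (9) holds and $b\ge1$, then $\hat\Sigma_{a_0,G}$ also improves on $\hat\Sigma_{a_0}$.*

Conditions (7) and (9) are Conditions (21) and (22) of [6]. The two distributions studied there, the normal law and a beta mixture of normals, both have $b=1$. The proof is in Appendix A.2.

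### 2.3. Two Stein–Haff type identities

For an $m\times p$ field $X$, write $\operatorname{div}X=\sum_{\alpha,k}\partial X_{\alpha k}/\partial U_{\alpha k}$. The first lemma contains all the matrix calculus we need.

**Lemma 2.1.** *Let $M$, $V$ and $H$ be $p\times p$ functions of $S$ with $PM=M$, $PV=V=V^\top$ and $PH=H=H^\top$. Suppose that they and $V\Lambda H$ are weakly differentiable on the set where $U$ has rank $r$. Then, almost everywhere,*
$$\operatorname{div}(US^+M)=\mathcal A(M), \tag{10}$$
$$\operatorname{div}(US^+V\Lambda H)=\operatorname{tr}\big(\Lambda\,[\,2V\mathcal DH+2H\mathcal DV+(m-p-1)HS^+V\,]\big). \tag{11}$$

The second is Stein's integration by parts, with a compactly supported weight.

**Lemma 2.2.** *Fix $z$, and let $\varphi$ be bounded and measurable with bounded support. If $PM=M$ and $US^+M$ is weakly differentiable on $\mathbb R^{m\times p}$, then*
$$\int\varphi(Q)\operatorname{tr}(\Lambda M)\,du=\int\varphi^*(Q)\operatorname{div}(uS^+M)\,du, \tag{12}$$
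*and both integrals converge absolutely.*

Both lemmas are proved in Appendix A.1. Inserting (10) or (11) into (12) gives an identity that removes one factor $\Lambda$ from the integrand.

## 3. Examples

The two examples justify the form of Theorem 2.1 and are not used in its proof. Take $p=2$, $m=3$, $q=1$ and $f(t)\propto e^{-t/(2v)}$. Then $c=b=K^*=v$ and $K^{**}=v^2$. Moreover, $H=G$, $\mathcal A(M)=2\operatorname{tr}\mathcal DM$ for symmetric $M$, and (9) reads $\mathcal A(T)\le12\,\mathcal A(H)$.

### 3.1. Differentiability in $S$ alone is not enough

Let $v=1$ and $G=gI_2$, with $g$ constant. This function is smooth in $S$ and meets all the moment conditions of [6]. We have $T=6gI_2$, so $\mathcal A(H)=\mathcal A(T)=0$, and (7) and (9) hold. Yet the risk at $\Sigma=I_2$ tends to infinity with $g$. Thus differentiability must be required of the fields in (W), including across the set where $U$ loses rank.

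### 3.2. The constant $a_0$ fails for every $b<1$

Let $0<v<1$, so that $a_0=a_*/v>a_*$. Put
$$\nu=\frac1{\operatorname{tr}S^{-1}}=\frac{\det S}{\operatorname{tr}S},\qquad J=\nu S^{-1}=I_2-\frac S{\operatorname{tr}S},\qquad \rho_k=\operatorname{tr}J^k .$$
Take $G=\eta S+\delta\nu I_2$, with $\eta>0$ and $\delta=10\eta^2$. The second term is a correction of Haff's type [8].

From $\mathcal DS=\frac32I_2$ and $\mathcal D(\nu I_2)=J^2$, we obtain
$$\mathcal A(H)=6\eta+2\delta\rho_2>0,$$
$$T=(12\eta+6\eta^2)S+(1+\eta)\,\delta\nu\,(6I_2+4J)+4\delta^2\nu J^2 .$$
The fields in (W) are smooth away from $U=0$ and homogeneous of degree 1 or 3. They are therefore locally Lipschitz, and (W) holds.

Since $2\operatorname{tr}\mathcal D(S^{-1})=-\operatorname{tr}S^{-2}-(\operatorname{tr}S^{-1})^2$, we have $\mathcal A(\nu J)=4\rho_3-\rho_2-1$. Also $0\le\rho_3\le\rho_2\le1$, and $\mathcal A(\nu J^2)$ is bounded by homogeneity. Hence, uniformly in $S$,
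$$\mathcal A(T)-12\,\mathcal A(H)=36\eta^2+\delta(16\rho_3-16\rho_2-4)+O(\eta^3)\le-4\eta^2+O(\eta^3).$$
So (7) and (9) hold for small $\eta$.

Let $R(a)$ be the risk of $aS$, a convex quadratic with minimum at $a_*$. As $0<\nu\le\operatorname{tr}S$, the risk of $\hat\Sigma_{a_0,G}$ at $\Sigma=I_2$ is
$$R(a_0)+\eta\,a_0R'(a_0)+O(\eta^2).$$
Because $R'(a_0)>0$, this exceeds $R(a_0)$ for small $\eta$.

## 4. Conclusions and perspectives

Under (W), and with the optimal constant as in (6), the dominance theorem of [6] follows from two divergence formulas, whether $S$ is invertible or singular. The argument gives slightly more. Finiteness of the risk of $\hat\Sigma_{a,G}$ is a consequence rather than an assumption. Also, since $a_*\le1/\{c(p+m+1)\}$, criterion (8) shows that for $a=a_*$ the factor $c^2/b^2$ in (9) can be replaced by $c/b$.

The comparison still uses the upper bound in (3). Heavy-tailed laws such as Student's, for which that bound fails, would need another argument.

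## Appendix

### A.1. Differential expressions

**Proof of Lemma 2.1.** We work on the open set where $U$ has rank $r$, whose complement is null. There $S^+$ is smooth, and $U\mapsto U^\top U$ is a submersion onto the manifold of Section 2.2, so the chain rule applies to weak derivatives. The product rule holds almost everywhere, because weakly differentiable functions have versions that are absolutely continuous on almost every coordinate line.

Repeated indices are summed. For $x$ in the column space of $S$,
$$2x_j\,d_{jk}S_{il}=x_i\delta_{kl}+x_l\delta_{ki},\qquad\text{and hence}\qquad 2x^\top\mathcal DS=(p+1)x^\top. \tag{A.1}$$
The chain rule reads $\partial/\partial U_{\alpha k}=2U_{\alpha j}d_{jk}$. Thus, for a $p\times p$ function $N$ of $S$,
$$\operatorname{div}(UN)=\frac{\partial(U_{\alpha i}N_{ik})}{\partial U_{\alpha k}}=m\operatorname{tr}N+2S_{ij}\,d_{jk}N_{ik}. \tag{A.2}$$

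For (10), take $N=S^+M$, so that $M=SN$ and $PN=N$. The product rule and (A.1), applied to the rows of $P$, give
$$2\operatorname{tr}\big(P\,\mathcal D(M^\top)\big)=2P_{ij}\,d_{jk}(S_{il}N_{lk})=(r+1)\operatorname{tr}N+2S_{lj}\,d_{jk}N_{lk}.$$
The last term is the one in (A.2). Subtracting the two equations proves (10).

For (11), take $N=S^+V$ and $C=\Lambda H$. Then $V=SN$, and the rows of $C$ lie in the column space of $S$. The product rule and (A.1) give
$$2\operatorname{tr}(C\,\mathcal DV)=2C_{lk}\,d_{kj}(S_{ji}N_{il})=(p+1)\operatorname{tr}(CN)+2C_{lk}S_{ij}\,d_{jk}N_{il}.$$
Formula (A.2), applied to $NC$, gives
$$\operatorname{div}(UNC)=m\operatorname{tr}(CN)+2V_{jl}\,d_{jk}C_{lk}+2C_{lk}S_{ij}\,d_{jk}N_{il}.$$
The last terms again coincide. By symmetry of $V$, $\Lambda$ and $H$, we have $V_{jl}\,d_{jk}C_{lk}=\operatorname{tr}(\Lambda V\mathcal DH)$. Subtracting proves (11). $\square$

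**Proof of Lemma 2.2.** The function $u\mapsto\varphi^*(Q)$ is Lipschitz with compact support. By mollification, it may therefore serve as a test function for the weakly differentiable field $uS^+M$. Its gradient is $-\varphi(Q)\,u\Lambda$ almost everywhere, and the inner product of $u\Lambda$ with $uS^+M$ is $\operatorname{tr}(\Lambda SS^+M)=\operatorname{tr}(\Lambda M)$. This gives (12). Both integrands are locally integrable with bounded support. $\square$

### A.2. Risk calculations

**Proof of Theorem 2.1.** Let $V=2S+H$. Expanding (2) gives
$$L(\Sigma,\hat\Sigma_{a,G})-L(\Sigma,\hat\Sigma_a)=a^2\operatorname{tr}(\Lambda V\Lambda H)-2a\operatorname{tr}(\Lambda H).$$
By (A.1), $2H\mathcal DS=(p+1)H$. For this $V$, the bracket in (11) is therefore
$$4(S+H)\mathcal DH+2(p+1)H+(m-p-1)(2H+HS^+H)=T.$$
Note also that $PT=T$.

For $\tau>0$, let $f_0=f\,\mathbf 1_{[0,\tau]}$, $f_1=f_0^*$ and $f_2=f_1^*$. By (3), $f_1\le F^*\mathbf 1_{[0,\tau]}\le bf_0$. Integrating gives $f_2\le bf_1$.

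Fix $z$ outside a null set, and evaluate each $f_i$ at $Q$. Lemmas 2.1 and 2.2, applied to the three fields in (W), yield
$$
\begin{aligned}
\int f_0\,\big[L(\Sigma,\hat\Sigma_{a,G})-L(\Sigma,\hat\Sigma_a)\big]\,du
&=a^2\int f_1\operatorname{tr}(\Lambda T)\,du-2a\int f_1\,\mathcal A(H)\,du\\
&=a^2\int f_2\,\mathcal A(T)\,du-2a\int f_1\,\mathcal A(H)\,du\\
&\le\frac{2a}{b}\int(f_2-bf_1)\,\mathcal A(H)\,du\;\le\;0,
\end{aligned}
$$
where the last line uses (8) and then (7). Hence
$$\int f_0\,L(\Sigma,\hat\Sigma_{a,G})\,du\le\int f_0\,L(\Sigma,\hat\Sigma_a)\,du .$$
Both losses are nonnegative, because $L(\Sigma,\hat\Sigma)=\|\Lambda^{1/2}\hat\Sigma\Lambda^{1/2}-I_p\|_F^2$ for symmetric $\hat\Sigma$. Letting $\tau\to\infty$ by monotone convergence and integrating over $z$ proves the first assertion.

Finally, (7) and (9) imply (8) whenever $a(p+m+1)\le b/c^2$. By (4),
$$a_*(p+m+1)=\frac{K^*}{K^{**}}\le\frac1c\le\frac b{c^2},\qquad a_0(p+m+1)=\frac1{K^{**}}\le\frac1{c^2},$$
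and $1/c^2\le b/c^2$ when $b\ge1$. $\square$

**The optimal constant.** We have $\operatorname{div}U=mp$, and (11) with $V=H=S$ gives $\operatorname{div}(U\Lambda S)=(p+m+1)\operatorname{tr}(\Lambda S)$. Apply (12) with the weights $f_0$ and $f_1$, let $\tau\to\infty$, and integrate over $z$. Monotone convergence gives
$$E\operatorname{tr}(\Lambda S)=mp\,K^*,\qquad E\operatorname{tr}(\Lambda S\Lambda S)=mp\,(p+m+1)K^{**}.$$
The risk of $aS$ is thus
$$R(a)=a^2mp\,(p+m+1)K^{**}-2a\,mp\,K^*+p .$$
It is finite by (4), and it is minimal at $a=a_*$. $\square$

## References

[1] J. Berger, Minimax estimation of location vectors for a wide class of densities, *Ann. Statist.* 3 (1975) 1318–1328.

[2] D. Chételat, M.T. Wells, Improved multivariate normal mean estimation with unknown covariance when $p$ is greater than $n$, *Ann. Statist.* 40 (2012) 3137–3160.

[3] D. Fourdrinier, A.M. Haddouche, F. Mezoued, Covariance matrix estimation under data-based loss, arXiv:2012.11920 (2020).

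[4] D. Fourdrinier, F. Mezoued, W.E. Strawderman, Bayes minimax estimators of a location vector for densities in the Berger class, *Electron. J. Statist.* 6 (2012) 783–809.

[5] D. Fourdrinier, F. Mezoued, M.T. Wells, Estimation of the inverse scatter matrix of an elliptically symmetric distribution, *J. Multivariate Anal.* 143 (2016) 32–55.

[6] A.M. Haddouche, D. Fourdrinier, F. Mezoued, Scale matrix estimation of an elliptically symmetric distribution in high and low dimensions, *J. Multivariate Anal.* 181 (2021) 104680.

[7] L.R. Haff, An identity for the Wishart distribution with applications, *J. Multivariate Anal.* 9 (1979) 531–544.

[8] L.R. Haff, Empirical Bayes estimation of the multivariate normal covariance matrix, *Ann. Statist.* 8 (1980) 586–597.

[9] Y. Konno, Shrinkage estimators for large covariance matrices in multivariate real and complex normal distributions under an invariant quadratic loss, *J. Multivariate Anal.* 100 (2009) 2237–2253.

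[10] T. Kubokawa, M.S. Srivastava, Robust improvement in estimation of a covariance matrix in an elliptically contoured distribution, *Ann. Statist.* 27 (1999) 600–609.

[11] T. Kubokawa, M.S. Srivastava, Estimation of the precision matrix of a singular Wishart distribution and its application in high-dimensional data, *J. Multivariate Anal.* 99 (2008) 1906–1928.

[12] C. Stein, Estimation of the mean of a multivariate normal distribution, *Ann. Statist.* 9 (1981) 1135–1151.

[13] C. Stein, Lectures on the theory of estimation of many parameters, *J. Sov. Math.* 34 (1986) 1373–1403.
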